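\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algorithmic}
\allowdisplaybreaks[4]
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Col}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Self-Play in Network Stochastic Zero-Sum Games\\ on Every Fixed Strongly Connected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a network stochastic zero-sum game, two groups of agents compete, and each agent can only sample the subgradient of its own cost with respect to its own group's strategy. A regret of order $\sqrt T$ is known to be attainable, but its true dependence on the network is not. We determine this dependence for Lipschitz convex-concave costs on every fixed, known, strongly connected digraph, in self-play with message relaying and freely chosen query points. The governing quantity is $\Lambda$, the average square root of the round-trip distance between opposing agents. A multiscale stochastic mirror descent method attains, after a transient, duality gap $O(\Lambda/\sqrt T)$ and pseudo regret $O(\Lambda\sqrt T)$. In high-dimensional Euclidean games with $n$ agents, no algorithm improves this gap by more than a factor $O(\log n)$, even with exact subgradients and unlimited messages. The same holds for the regret if the weights with which agents observe their opponents are reversible. We also prove that reversibility is necessary and sufficient for no-regret play to force a weighted average of the strategies toward equilibrium in every game.
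\end{abstract}

\section{INTRODUCTION}
In a two-person zero-sum game, the time averages of no-regret learners approach the set of Nash equilibria (NE) \cite{FS}. In a two-network zero-sum game \cite{GC,Lou}, each player is replaced by a network of agents who hold pieces of its cost. Huang, Lei and Hong \cite{HLH} studied regret in the stochastic version of this model. They showed that distributed stochastic mirror descent (D-SMD), run by both networks, has pseudo regret $O(\sqrt T)$, and $O(\log T)$ under strong convexity.

Two basic questions remain. The first is how much the network really costs. The constants in \cite{HLH} grow at least cubically with the number of agents, while the experiments there show little sensitivity to the topology. In cooperative nonsmooth optimization the network enters only a lower-order term of the optimal rate \cite{Sc}, so one might expect the same here. The second question is what regret means. Each agent measures its regret against its own view of the opponent, so the classical proof that no regret leads to equilibrium breaks down. The question is raised in \cite{HLH}, where convergence is then proved by an argument specific to D-SMD.

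This paper answers both questions for fixed graphs, the first up to a logarithm of the number of agents.

\subsection{Contributions}
Let $\V_1,\V_2$ be the two sets of agents, of sizes $n_1,n_2$, and let $\rho(i,j)$ be the directed distance in the joint communication graph. Put $n=n_1+n_2$, $n_{\min}=\min\{n_1,n_2\}$ and
\begin{equation}\label{Lambda}
\Lambda=\frac1{n_1n_2}\sum_{i\in\V_1}\sum_{j\in\V_2}\sqrt{\rho(i,j)+\rho(j,i)},\qquad M=L\Lambda+\frac{\nu}{\sqrt{n_{\min}}},
\end{equation}
where $L$ is the Lipschitz constant and $\nu^2$ bounds the noise variance. Let $R$ be the radius of the strategy sets. In our algorithmic model the agents know the graph, all follow the protocol, may relay messages, and may query points other than those they play.
\begin{itemize}
\item {\it Upper bounds}: Multiscale stochastic mirror descent (M-SMD) has, after a transient, expected gap $O(MR/\sqrt T)$ and pseudo regret $O(MR\sqrt T)$ in any norm (Theorem \ref{thm1}). Each agent draws at most one sample per round. For $\mu$-strongly convex-strongly concave Euclidean games the bounds become $O(M^2/(\mu T))$ and $O(M^2\log T/\mu)$ (Theorem \ref{thm2}).
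\item {\it Regret and equilibrium}: No-regret play forces a weighted average of the strategies toward equilibrium in every game if and only if the observation weights are reversible. For general weights we find the largest gap compatible with no regret, up to a factor of two (Theorem \ref{thm3}).
\item {\it Lower bounds on every graph}: In high-dimensional Euclidean games and for large $T$, the gap $MR/\sqrt T$ is optimal among all randomized algorithms up to a factor $O(\log n)$. So is the regret $MR\sqrt T$ when the weights are reversible (Theorem \ref{thm4} and Corollary \ref{col1}). In the strongly convex case, the network term $L^2\Lambda^2/(\mu T)$ of the gap is optimal up to $O(\log^2n)$.
\end{itemize}
Thus the topology multiplies the leading term, and it does so through a half moment of the distances. All proofs are in the appendix.

\subsection{Related Work}
{\bf Learning in two-network games.} The model comes from \cite{GC,Lou}, and regret bounds appear in \cite{HLHSC,HLH}. The algorithms of the last two papers need no knowledge of the graph and allow it to vary, which ours does not. We know of no earlier lower bound for this model that depends on the network. Communication between two single players with smooth costs is studied in \cite{Zin,LRS}, and \cite{LRS} proves a lower bound of order $1/\epsilon$ rounds from bilinear instances. The sufficiency of reversibility adapts the cancellation argument for zero-sum polymatrix games \cite{CD}. That directed cycles of observation can defeat learning goes back to Jordan \cite{Jor}.

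{\bf Complexity of distributed optimization.} For nonsmooth convex sums, order $1/\epsilon$ communication rounds and $1/\epsilon^2$ subgradients suffice \cite{Sc,LLZ,Kov}. The same holds for saddle-point problems in which each agent has both partial subgradients of one local function \cite{DG}. Here each agent has only one of them, and the two networks may split the cost differently. Network-dependent regret bounds for adversarially changing losses \cite{Wan} do not apply to a fixed game.

Our proofs borrow several ideas. Collecting gradients along a spanning tree is used in \cite{AD,TR}, and reusing an old gradient near a proximal center is the idea of sliding \cite{Lan}. Splitting a chain between distant agents comes from \cite{AS,Sc}, and hiding it in random directions from \cite{NY,WS}. Our chain is built on the classical game of naming the larger number, which also gives lower bounds for the double oracle method \cite{ZS}. Lemma \ref{lem4} uses ball growing \cite{LR} and the removal of a maximal non-expanding set \cite{Kr}.

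\section{Preliminaries \& Problem Formulation}
{\bf Notations.} We write $z=(x,y)\in Z=X_1\times X_2$ and $\|z\|^2=\|x\|^2+\|y\|^2$, with dual norm $\|\cdot\|_*$. Also $a_+=\max\{a,0\}$, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Two-Network Stochastic Zero-Sum Game}
The strategy sets $X_1,X_2$ are compact convex sets in finite-dimensional normed spaces. The cost of the game is
\[U(x,y)=\frac1{n_1}\sum_{i\in\V_1}f_{1,i}(x,y)=-\frac1{n_2}\sum_{j\in\V_2}f_{2,j}(x,y),\]
where every $f_{1,i}$ is convex-concave and every $f_{2,j}$ is concave-convex. Define
\[\Psi(z',z)=U(x',y)-U(x,y'),\qquad \delta(z')=\max_{z\in Z}\Psi(z',z).\]
The gap $\delta$ is nonnegative and vanishes exactly at the NE.

\begin{assumption}\label{asm1}
Every local cost satisfies $|f_{l,i}(x,y)-f_{l,i}(x',y')|\le L(\|x-x'\|+\|y-y'\|)$ on $Z$.
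\end{assumption}
\begin{assumption}\label{asm2}
A query by agent $i\in\V_l$ at $z$ uses a fresh independent sample. It returns a vector $\hat g$ with $\E\hat g=g_i(z)$ and $\E\|\hat g-g_i(z)\|_*^2\le\nu^2$. Here $g_i(z)$ is a subgradient of $f_{l,i}$ in its $l$-th argument, and $\|g_i(z)\|_*\le L$.
\end{assumption}

The links inside and between the networks form a fixed strongly connected digraph $\G$ on $\V=\V_1\cup\V_2$. Let $\rho^\circ(i,j)=\rho(i,j)+\rho(j,i)$ and $D=\max_{i,j}\rho^\circ(i,j)$. For sets, $\rho(S,S')$ is the least distance from a vertex of $S$ to a vertex of $S'$.

\subsection{No-Regret Learning}
In round $t$, every agent does three things in order. It plays a strategy, denoted by $x_i(t)\in X_1$ or $y_j(t)\in X_2$. It sends this strategy and any other messages to its out-neighbors. Finally, it may make one query at a point of $Z$. The agents know $\G$, $Z$ and the constants of the problem, and may share randomness. D-SMD is an algorithm of this form.

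The agents observe their opponents through fixed weights $W=(w_{ij})$. This is a row-stochastic matrix on $\V$, with $w_{ij}>0$ only if $j$ is an in-neighbor of $i$ in the opposite network. Agent $i\in\V_1$ sees $u_i(t)=\sum_jw_{ij}y_j(t)$, and agent $j\in\V_2$ sees $u_j(t)=\sum_iw_{ji}x_i(t)$.

\begin{Def}[\cite{HLH}]
The pseudo regrets of $i\in\V_1$ and $j\in\V_2$ are
\begin{align*}
\bar R^{(i)}(T)&=\max_{x\in X_1}\E\sum_{t=1}^T\big[U(x_i(t),u_i(t))-U(x,u_i(t))\big],\\
\bar R^{(j)}(T)&=\max_{y\in X_2}\E\sum_{t=1}^T\big[U(u_j(t),y)-U(u_j(t),y_j(t))\big].
\end{align*}
\end{Def}
\begin{Def}
The irreversibility of $W$ is
\begin{equation}\label{iota}
\iota=\min_\pi\sum_{i\in\V_1}\sum_{j\in\V_2}|\pi_iw_{ij}-\pi_jw_{ji}|\in[0,2],
\end{equation}
where $\pi$ restricts to a probability vector on each of $\V_1,\V_2$. We call $W$ reversible if $\iota=0$.
\end{Def}
Uniform averaging over the neighbors in an undirected bipartite graph is reversible, with $\pi$ proportional to the degree. Observation along a directed cycle of length four has $\iota=2$.

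\section{Proposed M-SMD Algorithm}
Let $\psi(z)=\psi_1(x)+\psi_2(y)$, where $\psi_l$ is differentiable and $1$-strongly convex on $X_l$. Let $D_\psi(z,a)=\psi(z)-\psi(a)-\ip{\nabla\psi(a)}{z-a}$. Fix a point $z^{\rm in}\in Z$ and $R>0$ with $R^2\ge\max_zD_\psi(z,z^{\rm in})$.

Give agent $i\in\V_l$ the mass $\lambda_i=1/n_l$. Choose a leader $o\in\V$ that minimizes $\sum_i\lambda_i\sqrt{\max\{1,\rho^\circ(o,i)\}}$. The {\it scale} $s_i$ of agent $i$ is the least integer $s\ge1$ with $2^{s-1}\ge\rho^\circ(o,i)$. Given $\Gamma>0$, put $\Gamma_0=\Gamma$ and, for $s\ge1$,
\begin{equation}\label{steps}
\omega_s=\sum_{i:\,s_i\ge s}\lambda_i,\qquad A=\sum_{s\ge1}\omega_s2^{s/2},\qquad \Gamma_s=\Gamma_{s-1}+\frac{\omega_s2^{s/2}}{A}\,\Gamma .
\end{equation}
Note that $\Gamma\le\Gamma_s\le2\Gamma$.

\begin{algorithm}[ht]
\caption{One epoch of Multiscale Stochastic Mirror Descent (M-SMD)}\label{alg1}
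\textbf{Input}: a power of two $T\ge4D$, a point $z_0\in Z$, and $\Gamma>0$
\begin{algorithmic}[1]
\STATE The leader sends each $z_t$ along shortest paths, starting in round $t+1$.
\STATE When agent $i\in\V_l$ receives $z_t$ with $2^{s_i}$ dividing $t$, it queries $z_t$ in each of the next $2^{s_i-1}$ rounds. Its {\it report} is $2\lambda_i$ times the sum of the answers, placed in block $l$ with zero in the other block. The report is timed to reach the leader in round $t+2^{s_i}$.
\FOR{$t=1,\dots,T-1$, at the leader at the end of round $t$}
\STATE Let $2^{s-1}$ be the largest power of two dividing $t$, and let $t'=t-2^{s-1}$.
\STATE Let $G$ be the sum of the reports that arrived in rounds $t'+1,\dots,t$.
\STATE $z_t=\arg\min_{z\in Z}\{\ip Gz+\Gamma_sD_\psi(z,z_{t'})\}$.
\ENDFOR
\end{algorithmic}
\textbf{Output}: $\bar z=\frac1T\sum_{t=0}^{T-1}z_t$
\end{algorithm}

The timing is feasible because $\rho^\circ(o,i)+2^{s_i-1}\le2^{s_i}$. M-SMD runs consecutive epochs of lengths $T_e=2^eT_0$, $e\ge0$, where $T_0$ is the power of two in $[4D,8D)$. Each output is broadcast, and all agents switch to playing their part of it $D$ rounds after the epoch ends. Before the first switch they play $z^{\rm in}$. We write $\hat z(t)$ for the common profile played in round $t$. Reports with the same arrival time are added along a shortest-path tree, so each link carries $O(1)$ vectors per round.

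\begin{remark}
Nearby agents report often, and distant agents rarely. At each dyadic time, the leader returns to an earlier iterate and replaces the steps taken since by one step with a slightly smaller step-size $1/\Gamma_s$. This pays for the use of old gradients from distant agents without slowing the nearby ones.
\end{remark}

\section{Guarantees on Regret and Convergence}
\subsection{Convex-Concave Case}
\begin{thm}\label{thm1}
Let Assumptions \ref{asm1}-\ref{asm2} hold. Run M-SMD with every epoch started at $z^{\rm in}$ and with $\Gamma=M\sqrt{T_e}/R$. Then, for any $W$, all $i\in\V$, $t\ge10D$ and $T\ge1$,
\[\E\,\delta(\hat z(t))\le\frac{CMR}{\sqrt t},\qquad \bar R^{(i)}(T)\le CR\big(M\sqrt T+LD\big).\]
\end{thm}
Always $\Lambda\le\sqrt{2n}$, whereas the gap bound of \cite[Theorem 4]{HLH} carries a factor of order at least $n^{3/2}$ even with the best step-sizes. The noise term in $M$ decreases with the number of agents. Convexity of $D_\psi$ in its second argument is not needed.

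\subsection{Strongly Convex-Strongly Concave Case}
\begin{thm}\label{thm2}
Let Assumptions \ref{asm1}-\ref{asm2} hold for Euclidean norms, let $\psi=\frac12\|\cdot\|^2$, and let $U$ be $\mu$-strongly convex-strongly concave. Run M-SMD with $\Gamma=\mu T_e/120$, starting the first epoch at $z^{\rm in}$ and each later one at the previous output. Then, for any $W$, all $i\in\V$, $t\ge10D$ and $T\ge1$,
\[\E\,\delta(\hat z(t))\le\frac C\mu\Big(\frac{M^2}{t}+\frac{L^2D^2}{t^2}\Big),\qquad \bar R^{(i)}(T)\le\frac C\mu\big(M^2\log(2T)+L^2D\big).\]
\end{thm}

\subsection{When No Regret Implies Equilibrium}
The next result concerns arbitrary play. Fix a minimizer $\pi$ in \eqref{iota}, and define
\[z^\pi(T)=\frac1T\sum_{t=1}^T\Big(\sum_{j\in\V_2}\pi_ju_j(t),\ \sum_{i\in\V_1}\pi_iu_i(t)\Big).\]
For reversible $W$, this is the $\pi$-weighted time average of the strategies played.

\begin{thm}\label{thm3}
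(i) For every continuous convex-concave $U$, every random play and every $z\in Z$,
\[\E\,\Psi(z^\pi(T),z)\le\frac1T\sum_{i\in\V}\pi_i\bar R^{(i)}(T)+\iota\max_Z|U|.\]
Hence the right side also bounds $\delta(\E z^\pi(T))$.

(ii) Suppose $\iota>0$. There are a matrix game with entries in $[-1,1]$ and a deterministic play in which all regrets are at most $2$ at all times, while every average of the strategies over agents and rounds has gap at least $\iota/2$.

(iii) Suppose $\iota>0$. In matching pennies, $U(x,y)=xy$ on $[-1,1]^2$, there is a deterministic play with regrets bounded above in which the time averages of all agents converge to a common non-equilibrium strategy.
\end{thm}
Part (i) can be applied to each realization of the play, and then bounds $\delta(z^\pi(T))$ in terms of the realized regrets. So for $|U|\le1$, the worst limiting gap of $z^\pi(T)$ under vanishing realized average regret lies between $\iota/2$ and $\iota$. Averaging over agents cannot be dropped. In matching pennies with two agents per network and uniform weights, the constant plays $+1$ and $-1$ in each network have zero regret.

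\section{Lower Bounds}
An {\it output} of an algorithm is any point $\hat z\in Z$ computed from the pooled information of all agents after $T$ rounds. Define
\begin{equation}\label{star}
\Lambda_*=\max_{\emptyset\ne S_l\subseteq\V_l}\ \min\Big\{\frac{|S_1|}{n_1},\frac{|S_2|}{n_2}\Big\}\sqrt{\max\{\rho(S_1,S_2),\rho(S_2,S_1)\}}.
\end{equation}
Lemma \ref{lem4} shows that $\Lambda_*\ge c\Lambda/\log n$ on every graph.

\begin{thm}\label{thm4}
Fix $\G$, $L>0$, and integers $T\ge D$ and $Q\ge1$. In each case below, for every randomized algorithm with output $\hat z$ there are a game satisfying Assumptions \ref{asm1}-\ref{asm2} and a point $z^\circ\in Z$ with $\E\,\delta(\hat z)\ge\E\,\Psi(\hat z,z^\circ)\ge\epsilon$. The strategy sets are Euclidean balls of dimension polynomial in $n,Q,T$.
\begin{itemize}
\item[(i)] The balls have any given radius $R$, and $\epsilon=cLR\Lambda_*/\sqrt T$. Each agent may make $Q$ adaptive queries per round. A query returns the exact value of its local cost and an exact subgradient in its own network's variable.
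\item[(ii)] Queries are as in (i). For any given $\mu>0$, the functions $f_{1,i}$ and $-f_{2,j}$ are $\mu$-strongly convex-strongly concave on balls of a suitable radius, and $\epsilon=cL^2\Lambda_*^2/(\mu T)$.
\item[(iii)] The balls have any given radius $R$, each agent makes one query per round with noise level $\nu$, and $\epsilon=cR\min\{L,\nu/\sqrt{n_{\min}T}\}$.
\end{itemize}
If $W$ is reversible, then in each case every algorithm also has $\max_{i\in\V}\bar R^{(i)}(T)\ge\epsilon T/2$ on some such game.
\end{thm}
Combining Theorem \ref{thm1}, Theorem \ref{thm4} and Lemma \ref{lem4} gives the main conclusion.

\begin{Col}\label{col1}
Fix $\G$, and consider all games on Euclidean balls of radius $R$, in all dimensions, that satisfy Assumptions \ref{asm1}-\ref{asm2}. For $T\ge\max\{5D^2,\nu^2/(L^2n_{\min})\}$, the minimax expected gap after $T$ rounds lies between
\[\frac{cR}{\sqrt T}\Big(\frac{L\Lambda}{\log n}+\frac\nu{\sqrt{n_{\min}}}\Big)\quad\text{and}\quad\frac{CR}{\sqrt T}\Big(L\Lambda+\frac\nu{\sqrt{n_{\min}}}\Big).\]
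If $W$ is reversible, the same bounds hold for the minimax value of $\max_i\bar R^{(i)}(T)/T$.
\end{Col}

\begin{example}
Take two copies of an undirected graph on $N$ vertices, and join corresponding agents in both directions. For the complete graph, $\Lambda=\Theta(1)$. For the cycle, opposite arcs show that both $\Lambda$ and $\Lambda_*$ have order $\sqrt N$, so no logarithm is lost. For a clique with a pendant path of about $N^{2/3}$ vertices, $\Lambda=\Theta(1)$. The leading term is then that of the complete graph, although the square roots of the diameter and of the mean distance have orders $N^{1/3}$ and $N^{1/6}$.
\end{example}

\section{Conclusion and Future Work}
On a fixed graph, the network cost of self-play in high-dimensional Lipschitz two-network games is $\Lambda$, up to a factor $O(\log n)$. Reversibility of the observation weights decides whether local regret certifies equilibrium.

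Several questions remain. In the strongly convex case, our upper and lower bounds on the network term of the regret differ by a further factor $\log T$. We do not know the minimax regret for irreversible weights. It would also be useful to attain the factor $\Lambda$ without a leader or knowledge of the graph, and to find its analogue for time-varying graphs.

\section*{Appendix}
For $\gamma>0$, let $\phi_\gamma(G,a)=\min_{z\in Z}\{\ip Gz+\gamma D_\psi(z,a)\}$, and let $b$ be the minimizer. The optimality condition gives the three-point inequality
\begin{equation}\label{three}
\ip Gb+\gamma D_\psi(b,a)+\gamma D_\psi(z,b)\le\ip Gz+\gamma D_\psi(z,a),\qquad z\in Z.
\end{equation}
Since $D_\psi(z,b)\ge\frac12\|z-b\|^2$, it follows that for every $\xi$,
\begin{equation}\label{smooth}
\phi_\gamma(G+\xi,a)\ge\phi_\gamma(G,a)+\ip\xi b-\frac{\|\xi\|_*^2}{2\gamma}.
\end{equation}

\begin{lem}\label{lem1}
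Under Assumptions \ref{asm1}-\ref{asm2}, there is a random variable $\mathcal E$ with $\E\mathcal E\le(42M)^2/\Gamma$ such that the output of Algorithm \ref{alg1} satisfies
\[\Psi(\bar z,z)\le\frac{3\Gamma}{T}D_\psi(z,z_0)+\mathcal E\qquad\text{for all }z\in Z.\]
\end{lem}
\begin{proof}
Average the leader's objective over $o\in\V_2$. The agents of $\V_1$ contribute $\Lambda$. Those of $\V_2$ contribute at most $2\Lambda$, by the triangle inequality through a random agent of $\V_1$. Since $2^{s_i}\le4\max\{1,\rho^\circ(o,i)\}\le T$, we obtain
\begin{equation}\label{Abound}
A=\sum_i\lambda_i\sum_{s=1}^{s_i}2^{s/2}\le\frac72\sum_i\lambda_i2^{s_i/2}\le21\Lambda .
\end{equation}

A dyadic interval of level $s$ is a set $I=\{t_I,\dots,t_I+2^s-1\}\subseteq\{0,\dots,T-1\}$ with $2^s$ dividing $t_I$. Write $s(I)=s$ and $a_I=z_{t_I}$. Sums over intervals below run over levels $s\ge1$. For such $I$, let $I'$ and $I''$ be its left and right halves, and put $m_I=\|a_{I''}-a_I\|$.

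Let $h_I$ be the sum of the reports about $z_{t_I}$ from the agents of scale $s(I)$. Write $h_I=\bar h_I+\xi_I$, where $\bar h_I$ is obtained by replacing each answer with $g_i(a_I)$. With $\beta_s=2^sL\omega_s$, we have $\|\bar h_I\|_*\le\beta_{s(I)}$. Put $G_I=\sum_{J\subseteq I}h_J$. The reports that arrive in rounds $t_I+1,\dots,t_{I''}$ are exactly those of the intervals $J\subseteq I'$. Hence $a_{I''}$ is the minimizer in $\phi_{\Gamma_{s(I)}}(G_{I'},a_I)$.

{\it Step 1: old gradients.} By the two decompositions of $U$,
\[\Psi(z_t,z)=\sum_{i\in\V_1}\lambda_i[f_{1,i}(z_t)-f_{1,i}(x,y_t)]+\sum_{j\in\V_2}\lambda_j[f_{2,j}(z_t)-f_{2,j}(x_t,y)].\]
Let $I\ni t$ have level $s_i$. By Lipschitz continuity and convexity, the bracket of agent $i$ is at most $\ip{g_i(a_I)}{a_I-z}+3L\|z_t-a_I\|$, with $g_i$ placed in its block. Moreover, $\|z_t-a_I\|$ is at most the sum of $m_J$ over all $J\subseteq I$ with $t\in J''$. An interval $J$ of level $s$ is charged by $2^{s-1}$ values of $t$ and by agents of total mass $\omega_s$. Since $\Psi(\cdot,z)$ is convex,
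\begin{equation}\label{stale}
T\,\Psi(\bar z,z)\le\sum_J\Big[\ip{\bar h_J}{a_J-z}+\tfrac32\beta_{s(J)}m_J\Big].
\end{equation}

{\it Step 2: induction over levels.} For $J$ of level $s$, put $e_J=4\beta_s^2/(\Gamma_s-\Gamma_{s-1})$, read as $0$ if $\omega_s=0$, and
\[r_J=\ip{\xi_J}{a_J}+\phi_{\Gamma_s}(G_J-\xi_J,a_J)-\phi_{\Gamma_s}(G_J,a_J).\]
We claim that every dyadic $I$ satisfies
\begin{equation}\label{induct}
\sum_{J\subseteq I}\Big[\ip{h_J}{a_J}+\tfrac32\beta_{s(J)}m_J\Big]\le\phi_{\Gamma_{s(I)}}(G_I,a_I)+\sum_{J\subseteq I}(e_J+r_J).
\end{equation}
At level $0$ both sides vanish. At level $s\ge1$, write $a=a_I=a_{I'}$, $b=a_{I''}$ and $d=\Gamma_s-\Gamma_{s-1}$. Test the two minima at $b$ and at $z$, and apply \eqref{three}:
\[\phi_{\Gamma_{s-1}}(G_{I'},a)+\phi_{\Gamma_{s-1}}(G_{I''},b)\le\ip{G_{I'}+G_{I''}}z+\Gamma_sD_\psi(z,a)-d\,[D_\psi(b,a)+D_\psi(z,b)].\]
By Young's inequality,
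\[\ip{\bar h_I}{a-z}+\tfrac32\beta_sm_I\le\tfrac52\beta_s\|b-a\|+\beta_s\|z-b\|\le d\,[D_\psi(b,a)+D_\psi(z,b)]+e_I.\]
Add these inequalities, move $\ip{\bar h_I}z$ to the right, and minimize over $z$. After adding $\ip{\xi_I}a$ to both sides, we get
\[\phi_{\Gamma_{s-1}}(G_{I'},a)+\phi_{\Gamma_{s-1}}(G_{I''},b)+\ip{h_I}a+\tfrac32\beta_sm_I\le\phi_{\Gamma_s}(G_I,a)+e_I+r_I.\]
Together with \eqref{induct} for $I'$ and $I''$, this proves the claim.

Let $\Xi=\sum_J\xi_J$, and note that $\ip\Xi z\le\Gamma D_\psi(z,z_0)-\phi_\Gamma(-\Xi,z_0)$. Combine this with \eqref{stale}, with \eqref{induct} for the whole epoch, and with $\Gamma_s\le2\Gamma$. The asserted inequality follows with
\[T\mathcal E=\sum_J(e_J+r_J)-\sum_J\ip{\xi_J}{a_J}-\phi_\Gamma(-\Xi,z_0).\]

{\it Step 3: expectations.} There are $T/2^s$ intervals of level $s$, so \eqref{steps} gives $\sum_Je_J=4L^2A^2T/\Gamma$. Each agent makes $T/2$ queries with weight $2\lambda_i$. The second moments of all the weighted sampling errors therefore add up to some $V\le4T\nu^2/n_{\min}$.

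The samples in $\xi_J$ affect no iterate with index in $J$. So, given $a_J$ and $G_J-\xi_J$, their errors are independent and centered. Adding them one at a time in \eqref{smooth} gives $\E\sum_Jr_J\le V/(2\Gamma)$. Likewise, adding all negated errors in chronological order, starting from $\phi_\Gamma(0,z_0)=0$, gives $-\E\phi_\Gamma(-\Xi,z_0)\le V/(2\Gamma)$. Finally, $\E\ip{\xi_J}{a_J}=0$. Thus $\E\mathcal E\le4(L^2A^2+\nu^2/n_{\min})/\Gamma$, and \eqref{Abound} completes the proof.
\end{proof}

In the next lemma we identify $(u,v)\in\mathbb R^K\times\mathbb R^K$ with $\zeta=(u_1,v_1,\dots,u_K,v_K)$. We write $\zeta^{[m]}$ for $\zeta$ with all coordinates after the $m$-th set to zero.

\begin{lem}\label{lem2}
Let $\eta=1/(8K)$. There is a convex-concave function $H$ on $\mathbb R^K\times\mathbb R^K$, $2$-Lipschitz in each argument for the maximum norm, with the following properties.

(a) If $\zeta_m\le\eta$ and $\zeta_{m'}\ge0$ for all $m'>m$, then $H(\zeta)=H(\zeta^{[m]})$.

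(b) If $u^\circ,v^\circ\ge\mathbf 1$, then $H(u,v^\circ)-H(u^\circ,v)\ge\frac34-\min\{1,v_K\}$ for all $u,v$.
\end{lem}
\begin{proof}
Let $\PP=\{p:1\ge p_1\ge\dots\ge p_K\ge0\}$. With $q_0=1$, define
\begin{align*}
B(p,q)&=\sum_{k=1}^K\big[q_k(p_k-\eta)-p_k(q_{k-1}-\eta)\big],\\
H(u,v)&=\min_{p\in\PP}\max_{q\in\PP}\Big\{B(p,q)+2\max_k(p_k-u_k)_+-2\max_k(q_k-v_k)_+\Big\}.
\end{align*}
One can read $p_k$ and $q_k$ as the probabilities of naming a number at least $k$. The first player wins by naming the larger number, and each unit costs a fee $\eta$.

The inner maximum is jointly convex in $(p,u)$, so $H$ is convex in $u$. Exchanging the minimum and maximum by the minimax theorem shows in the same way that $H$ is concave in $v$. The Lipschitz bound is immediate.

(a) In $B$, the coefficient of $p_k$ is $\eta-q_{k-1}+q_k$. The coefficient of $q_k$ is $p_k-p_{k+1}-\eta$, with $p_{K+1}=0$. Each coefficient vector has $\ell_1$ norm at most $1+K\eta\le2$.

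Let $\chi(u)=\max_k(-u_k)_+$ and $\PP(u)=\{p\in\PP:p\le u+\chi(u)\mathbf 1\}$. Any $p\in\PP$ has $\max_k(p_k-u_k)_+=\chi(u)+h$ for some $h\ge0$. Replacing $p$ by $(p-h\mathbf 1)_+\in\PP(u)$ lowers the penalty by $2h$ and changes $B$ by at most $2h$. The same applies to $q$. Therefore
\begin{equation}\label{reduced}
H(u,v)=2\chi(u)-2\chi(v)+\min_{p\in\PP(u)}\max_{q\in\PP(v)}B(p,q).
\end{equation}

Suppose $m=2k-1$, and let $p\in\PP(u)$. If $\chi(u)=0$, then $p_k\le u_k\le\eta$. Otherwise $\chi(u)=-u_j$ for some $j\le k$, so $p_k\le p_j=0$. In both cases the coefficients of $q_k,\dots,q_K$ are nonpositive, and the maximizer may set these variables to zero. The coefficients of $p_{k+1},\dots,p_K$ then equal $\eta$, and the minimizer may set these to zero.

Suppose $m=2k$. By the same reasoning, $q_k\le\eta$ on $\PP(v)$. The coefficients of $p_{k+1},\dots,p_K$ are nonnegative, so these variables may be set to zero. The coefficients of $q_{k+1},\dots,q_K$ then equal $-\eta$, so these may be set to zero as well.

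In either case, neither the remaining game nor $\chi(u),\chi(v)$ depends on the nonnegative coordinates $\zeta_{m'}$ with $m'>m$. This proves (a).

(b) Choosing $q=\mathbf 1$ in the definition gives $H(u,v^\circ)\ge\min_pB(p,\mathbf 1)=-K\eta$. Choosing $p=\mathbf 1$ gives
\[H(u^\circ,v)\le\max_q\{q_K-1+K\eta-2(q_K-v_K)_+\}\le\min\{1,v_K\}-1+K\eta.\]
Subtract, and use $2K\eta=1/4$.
\end{proof}

\begin{lem}\label{lem3}
Let $a\sim N(0,I_d/d)$. Let $b_1,\dots,b_N\in\mathbb R^d$ have norm at most $R$, where $b_k$ is a function of $\ip a{b_1},\dots,\ip a{b_{k-1}}$. Then $\mathbb P(\max_k|\ip a{b_k}|\ge\tau)\le NR^2/(d\tau^2)$.
\end{lem}
\begin{proof}
Orthonormalize the $b_k$ in order. Given the past, the component of $a$ along each new direction is $N(0,1/d)$. So the projection of $a$ onto their span has expected squared norm at most $N/d$. Apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem4}
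Every strongly connected digraph satisfies $\Lambda\le C\Lambda_*\log n$.
\end{lem}
\begin{proof}
Let $m_l(S)=|S\cap\V_l|/n_l$, $m=(m_1+m_2)/2$ and $N_r(S)=\{j:\rho(S,j)\le r\}$. By \eqref{star}, for all $S\subseteq\V$, $l\in\{1,2\}$ and $r>0$,
\begin{equation}\label{conc}
\min\{m_l(S),\,m_{3-l}(\V\setminus N_r(S))\}<\Lambda_*/\sqrt r.
\end{equation}
Put $r_0=64\Lambda_*^2$ and $N=N_{2r_0}$. Two applications of \eqref{conc} with $r=r_0$ show that
\begin{equation}\label{cover}
m(S)\ge\tfrac18\quad\Longrightarrow\quad m_1(N(S))>\tfrac78\ \text{ and }\ m_2(N(S))>\tfrac78 .
\end{equation}

Let $F$ be maximal under inclusion among the sets with $m(F)\le1/4$ and $m(N(F))\le2m(F)$. The empty set qualifies, so $F$ exists. By \eqref{cover}, $m(F)<1/8$. For a vertex $v\notin F$, define $A_0=\{v\}$ and $A_{k+1}=N(A_k)\setminus F$. As long as $m(A_k)<1/8$, maximality gives $m(N(F\cup A_k))>2m(F)+2m(A_k)$. Hence
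\[m(A_{k+1})\ge m\big(N(A_k)\setminus N(F)\big)>2m(A_k).\]
Since $m(A_0)\ge1/(2n)$, some $k\le\log_2n$ has $m(A_k)\ge1/8$. By \eqref{cover}, the ball $O=N_{r_1}(\{v\})$ with $r_1=2r_0(1+\log_2n)$ has $m_1(O),m_2(O)>7/8$.

Let $Y(i)=\sqrt{(\rho(v,i)-r_1)_+}$. Applying \eqref{conc} to $O$ gives $m_l(Y>y)<\Lambda_*/y$ for both $l$ and all $y\ge8\Lambda_*$. This measure is zero once also $y\ge n\Lambda_*$. Integrating the tail, we find
\[\frac1{n_l}\sum_{i\in\V_l}\sqrt{\rho(v,i)}\le\sqrt{r_1}+\Lambda_*(8+\ln n)\le C\Lambda_*\log n.\]
The reversed graph has the same $\Lambda_*$. So the same bound holds for $\rho(i,v)$ whenever $v$ lies outside a set $F'$ with $m(F')<1/8$. Choose $v\notin F\cup F'$, and bound each round trip in \eqref{Lambda} by routing it through $v$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}}. By Lemma \ref{lem1}, the output of epoch $e$ has expected gap at most $CMR/\sqrt{T_e}$. In any round $t\ge10D$, the agents play the output of an epoch $e$ with $t\le4T_e+D\le5T_e$. This gives the first bound.

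All agents of a network play the same strategy, so each agent observes the opposing part of $\hat z(t)$. Its regret in round $t$ against any comparator is therefore at most $\delta(\hat z(t))$. Every point of $Z$ is within $\sqrt2R$ of $z^{\rm in}$, so the gap is always at most $4LR$. Use this for $t<10D$, and sum the first bound over the other rounds.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}}. Consider an epoch with start $a$ and output $\bar z$. Lemma \ref{lem1} gives $\Psi(\bar z,z)\le\gamma\|z-a\|^2+\mathcal E$ with $\gamma=\mu/80$. The function $\Psi(\bar z,\cdot)$ is $\mu$-strongly concave and vanishes at $\bar z$. Hence, for every $z$,
\begin{align*}
\Psi(\bar z,z)&\le2\Psi\big(\bar z,\tfrac{z+\bar z}2\big)-\tfrac\mu4\|z-\bar z\|^2\\
&\le4\gamma\|\bar z-a\|^2+\big(\gamma-\tfrac\mu4\big)\|z-\bar z\|^2+2\mathcal E\le4\gamma\|\bar z-a\|^2+2\mathcal E.
\end{align*}
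The NE $z^*$ satisfies $\delta(z)\ge\Psi(z,z^*)\ge\frac\mu2\|z-z^*\|^2$, so $\|\bar z-a\|^2\le\frac4\mu(\delta(\bar z)+\delta(a))$. Substituting and rearranging gives
\[\delta(\bar z)\le\tfrac14\delta(a)+\tfrac52\mathcal E.\]
Strong convexity and Lipschitz continuity bound the diameter of each $X_l$ by $4L/\mu$. So the gap is always at most $8L^2/\mu$. Iterating the last display, the output of epoch $e$ has expected gap at most $C(M^2/T_e+4^{-e}L^2)/\mu$. Now $T_e\ge t/5$ and $2^{-e}=T_0/T_e\le40D/t$ give the first bound. The regret bound follows by summation, as in Theorem \ref{thm1}.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}}. (i) Write $z^\pi(T)=(\bar x,\bar y)$, and let $i$ range over $\V_1$ and $j$ over $\V_2$. Apply Jensen's inequality to both terms of each regret:
\begin{align*}
\sum_i\pi_i\bar R^{(i)}(T)&\ge\E\sum_{t,i,j}\pi_iw_{ij}U(x_i(t),y_j(t))-T\,\E U(x,\bar y),\\
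\sum_j\pi_j\bar R^{(j)}(T)&\ge T\,\E U(\bar x,y)-\E\sum_{t,i,j}\pi_jw_{ji}U(x_i(t),y_j(t)).
\end{align*}
Adding these and using \eqref{iota} gives the inequality. The last assertion follows from the convexity of $\Psi(\cdot,z)$.

(ii) Write the sum in \eqref{iota} as the maximum of $\sum_{i,j}(\pi_jw_{ji}-\pi_iw_{ij})E_{ij}$ over $|E_{ij}|\le1$. By the minimax theorem,
\[\iota=\max_{|E_{ij}|\le1}\Big\{\min_j\sum_iw_{ji}E_{ij}-\max_i\sum_jw_{ij}E_{ij}\Big\}.\]
Take a maximizer, and subtract from all its entries the midpoint of the inner minimum and the inner maximum. The resulting matrix satisfies, for all $i$ and $j$,
\begin{equation}\label{slack}
|E_{ij}|\le2,\qquad\sum_{j'}w_{ij'}E_{ij'}\le-\frac\iota2,\qquad\sum_{i'}w_{ji'}E_{i'j}\ge\frac\iota2 .
\end{equation}
Give network $l$ a null action $0$ and the actions $(k,\sigma)$ with $k\in\V_l$ and $\sigma=\pm1$. Define
\[U((i,\sigma),(j,\sigma'))=\frac{\sigma\sigma'E_{ij}}2,\qquad U((i,\sigma),0)=\frac\iota4,\qquad U(0,(j,\sigma'))=-\frac\iota4,\qquad U(0,0)=0.\]
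In round $t$, let agent $k$ play $(k,(-1)^t)$. By \eqref{slack}, each $i\in\V_1$ pays at most $-\iota/4$ per round. Over two consecutive rounds, a fixed action would pay $0$ or $-\iota/4$ on average. So the regret is nonpositive at even times and at most $2$ at all times. The same holds for $\V_2$. Any average $(x,y)$ of these plays puts no mass on the null actions, so its gap is at least $U(x,0)-U(0,y)=\iota/2$.

(iii) Let $b=\iota/(32n_1n_2)$, and cycle through all triples $(i,j,\sigma)\in\V_1\times\V_2\times\{\pm1\}$. In the round of $(i,j,\sigma)$, agent $i$ plays $b+\sigma/2$, agent $j$ plays $b+\sigma E_{ij}/4$, and all others play $b$. Over one period, every strategy has mean $b$, and $x_iy_j$ has mean $b^2+E_{ij}/(8n_1n_2)$. By \eqref{slack}, each agent's average regret over whole periods is at most $b+b^2-\iota/(16n_1n_2)\le0$. Hence the regrets are bounded above. The time averages converge to $b>0$, while the only NE is $(0,0)$.\hfill$\square$

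\medskip
\noindent{\bf Proof of Theorem \ref{thm4}}. (i) Let $S_1,S_2$ attain \eqref{star}, and put $\alpha=\min_l|S_l|/n_l$. After exchanging the roles of the networks if necessary, $\Lambda_*=\alpha\sqrt\Delta$ with $\Delta=\rho(S_1,S_2)\le T$. Set
\[K=\lceil T/\Delta\rceil+1\le\frac{3T}\Delta,\qquad\eta=\frac1{8K},\qquad\sigma=\frac R{\sqrt{2K}},\qquad\kappa=\frac{\alpha L\sigma}6 .\]

{\it The game.} Let $X_1=X_2$ be the ball of radius $R$ about the origin in $(\mathbb R^d)^K$. Label the blocks of $x$ as $z^{(1)},z^{(3)},\dots$ and those of $y$ as $z^{(2)},z^{(4)},\dots$. Draw independent vectors $a_1,\dots,a_{2K}\sim N(0,I_d/d)$. With $H$ from Lemma \ref{lem2}, define on the whole space
\[\zeta_m(z)=\frac{\ip{a_m}{z^{(m)}}}\sigma+\frac\eta2,\qquad U(z)=\kappa H(\zeta(z)),\qquad U^{[m]}(z)=\kappa H(\zeta(z)^{[m]}).\]
Let $f_{1,i}=n_1U/|S_1|$ for $i\in S_1$ and $f_{2,j}=-n_2U/|S_2|$ for $j\in S_2$. All other local costs are zero. A query returns the value and the partial subgradient of least norm.

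Let $\Omega$ be the event that $\frac12\le\|a_m\|^2\le2$ for all $m$. On $\Omega$, each local cost is Lipschitz in each variable with constant $2\sqrt2\kappa/(\alpha\sigma)\le L/2$. Also, the point $z^\circ$ with blocks $\sigma a_m/\|a_m\|^2$ lies in $Z$ and has $\zeta(z^\circ)\ge\mathbf 1$. By Lemma \ref{lem2}(b),
\begin{equation}\label{witness}
\Psi(z,z^\circ)\ge\kappa\big(\tfrac34-\min\{1,\zeta_{2K}(z)\}\big),\qquad z\in Z.
\end{equation}
Call the index $m$ {\it hidden} at $z$ if $0<\zeta_m(z)<\eta$. By Lemma \ref{lem2}(a), if all indices $m'\ge m$ are hidden at $z$, then $U=U^{[m]}$ in a neighborhood of $z$.

{\it A modified run.} Divide the rounds into phases $r=1,\dots,K-1$ of $\Delta$ rounds each, the last possibly shorter. In phase $r$, answer the queries of $S_1$ using $U^{[2r]}$ in place of $U$, and those of $S_2$ using $U^{[2r-1]}$. The algorithm is extended arbitrarily to inconsistent answers. Count the output as a final query of $S_1$ in phase $K-1$, so that there are at most $N=nQT+1$ queries.

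A partial subgradient depends on the other network's directions only through the numbers $\zeta_m(z)$. So the answer to a query at $z$ in phase $r$ is determined as follows:
\begin{itemize}
\item for $S_1$, by $z$, the vectors $a_m$ with odd $m\le2r-1$, and the numbers $\zeta_m(z)$ with even $m\le2r$;
\item for $S_2$, by $z$, the vectors $a_m$ with even $m\le2r-2$, and the numbers $\zeta_m(z)$ with odd $m\le2r-1$.
\end{itemize}
For $1\le r\le K$, let $\mathcal Q_{2r}$ consist of the queries of $S_1\cup S_2$ in phases up to $r$. Let $\mathcal Q_{2r-1}$ consist of the queries of $S_1$ in phases up to $r-1$ and those of $S_2$ in phases up to $r$.

Each query in $\mathcal Q_m$ is determined by the algorithm's randomness and the earlier answers in $\mathcal Q_m$. This is clear for even $m$. For odd $m$ it holds because an answer received in $S_1$ in round $t$ cannot influence a query of $S_2$ before round $t+\Delta$. Furthermore, by the list above, the answers in $\mathcal Q_m$ involve $a_m$ only through $\ip{a_m}{z^{(m)}}$ at the queried points.

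We may therefore condition on the algorithm's randomness and the other directions, and apply Lemma \ref{lem3} with $\tau=\sigma\eta/2$. The probability that $m$ fails to be hidden at some query of $\mathcal Q_m$ is at most $512K^3N/d$. By Chebyshev's inequality, $\mathbb P(\Omega^c)\le16K/d$. Take $d=2^{14}K^4N$. Then, with probability at least $7/8$, the event $\Omega$ holds and every $m$ is hidden at all queries of $\mathcal Q_m$.

{\it The true run.} On this event, all indices $m\ge2r$ are hidden at the queries of $S_1$ in phase $r$, and all indices $m\ge2r-1$ at those of $S_2$. By induction over the queries, the modified run coincides with the true run. In particular, $\zeta_{2K}(\hat z)<\eta\le1/16$. By \eqref{witness},
\[\E\big[\mathbf 1_\Omega\Psi(\hat z,z^\circ)\big]\ge\kappa\Big(\frac78\cdot\frac{11}{16}-\frac18\cdot\frac14\Big)\ge\frac\kappa2 .\]
Hence some fixed choice of directions in $\Omega$ gives
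\[\E\,\Psi(\hat z,z^\circ)\ge\frac\kappa2=\frac{\alpha LR}{12\sqrt{2K}}\ge\frac{LR\Lambda_*}{30\sqrt T}.\]

(ii) Use the same construction with $R=\alpha L/(24\mu\sqrt{2K})$. Add $\frac\mu2(\|x\|^2-\|y\|^2)$ to every $f_{1,i}$ and subtract it from every $f_{2,j}$, adjusting the answers accordingly. This known term reveals nothing. The Lipschitz constants remain at most $L$ on $Z$ because $\mu R\le L/2$. The term lowers $\Psi$ by at most $\mu R^2$, so
\[\E\,\Psi(\hat z,z^\circ)\ge\frac\kappa2-\mu R^2=\frac{\alpha^2L^2}{1152\mu K}\ge\frac{L^2\Lambda_*^2}{3456\mu T}.\]

(iii) We may assume $\nu>0$ and $n_1=n_{\min}$. Let $\vartheta=\min\{L,\nu/(2\sqrt{n_1T})\}$, let $\theta=\pm\vartheta$ with a uniform sign, and let $e$ be a unit vector. Take $f_{1,i}=-f_{2,j}=\theta\ip ex$. Queries of $\V_1$ return $(\theta+\xi)e$ with $\xi\sim N(0,\nu^2)$, and queries of $\V_2$ return $0$. The two laws of all observations have Kullback--Leibler divergence at most $2n_1T\vartheta^2/\nu^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$, so $\E[\theta\ip e{\hat x}]\ge-\vartheta R/2$. With $z^\circ=(-\operatorname{sign}(\theta)Re,0)$, one of the two games has $\E\,\Psi(\hat z,z^\circ)\ge\vartheta R/2$.

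Finally, let $W$ be reversible, and apply the relevant part to the output $\hat z=z^\pi(T)$. Theorem \ref{thm3}(i) with $z=z^\circ$ gives $\epsilon T\le\sum_{i\in\V}\pi_i\bar R^{(i)}(T)\le2\max_i\bar R^{(i)}(T)$.\hfill$\square$

\end{document}
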